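# A Short Proof of the $L^2(R^d)$ Approximation Theorem for Incremental Neural Networks with Random Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Long, Li and Nan asserts that an incremental network with random radial basis function (RBF) units, or random translation and dilation invariant (TDI) units, converges with probability one to any target in $L^2(R^d)$. We give a short, self-contained proof. The limiting squared error is a quadratic form in the target, and deleting the first hidden unit does not change its distribution. Summing this observation over an orthonormal basis shows that the form vanishes on every hidden unit. No compactness, martingale, spectral theory or error estimate is needed. The exceptional null set does not depend on the target, and the convergence argument applies unchanged to stationary dependent sampling.

**Keywords** incremental neural networks; random hidden units; RBF units; TDI units; Kaczmarz algorithm; stationary sequences.

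**MR Subject Classification** 41A30; 41A65; 60G10

## 1. Introduction

A feedforward network approximates a function of several variables by a linear combination of transformed copies of one activation function. The classical question is whether such combinations are dense. It is treated for sigmoidal units in [1], for radial units in [2, 3], and for translates and dilates of a multivariate function in [4]. Density alone does not say how an approximating network should be built.

We consider networks

$$f_n(x)=\sum_{i=1}^n\beta_i g_i(x),\qquad \beta_i\in R,\ x\in R^d, \tag{1}$$

whose hidden units are either RBF units

$$g_i(x)=g\Big(\frac{\|x-\mathbf a_i\|_{R^d}}{b_i}\Big),\qquad \mathbf a_i\in R^d,\ b_i>0, \tag{2}$$

or TDI units

$$g_i(x)=g(\mathbf A_ix+\Theta_i),\qquad \mathbf A_i\in\mathcal A^d,\ \Theta_i\in R^d. \tag{3}$$

Here $\mathcal A^d$ consists of the invertible diagonal $d\times d$ matrices.

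Huang, Chen and Siew [5], working on compact domains, proposed to draw the hidden units at random, one at a time, and to optimize only the newest weight. Long, Li and Nan [6, Theorem 3.1] stated that this procedure converges almost surely to every target in $L^2(R^d)$, for all non-zero square integrable units of type (2) or (3). Their argument uses two density lemmas, a lemma on blocks of random units, and a chain of estimates for angles. It also has a gap. Just before their Equation (19), a norm convergent subsequence of residuals is extracted from a bounded set, but bounded sets in $L^2(R^d)$ need not be relatively compact.

The procedure is Kaczmarz's projection method [7], which Kwapień and Mycielski [8] studied in infinite-dimensional spaces. As we recall it, their paper already contains almost sure convergence for independent, identically distributed directions in a Hilbert space. We claim no priority for that statement, and we have not been able to compare their proof with ours. Guo, Lin and Zhou [9] obtained rates under a regularity assumption, and Griebel and Oswald [10] analysed a related iteration through the covariance operator of the directions. Dereziński and Dong [11] recently proved a dimension-free $O(1/n)$ bound for the mean square of the residual tested against a fresh direction, a weaker measure of error than the norm.

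Our purpose is to prove the full theorem of [6], including the density it requires, as simply as possible. Section 2 fixes the setting and proves the only lemma. Section 3 derives the theorem from one algebraic identity and compares this argument with the covariance method. Section 4 summarizes.

## 2. Definitions and lemmas

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(R^d)$, and $\mathbb E$ for expectation. A function is non-zero if it is non-zero as an element of $L^2(R^d)$.

Both kinds of hidden unit have the form

$$G_{D,\mathbf a}(x)=G\big(D^{-1}(x-\mathbf a)\big),\qquad (D,\mathbf a)\in\mathcal D\times R^d. \tag{4}$$

For RBF units, $G(x)=g(\|x\|_{R^d})$ and $\mathcal D=\{bI:b>0\}$. For TDI units, $G=g$ and $\mathcal D=\mathcal A^d$, after the homeomorphic change of parameters $D=\mathbf A^{-1}$, $\mathbf a=-\mathbf A^{-1}\Theta$.

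For $G\in L^2(R^d)$, the map $(D,\mathbf a)\mapsto G_{D,\mathbf a}$ is continuous into $L^2(R^d)$. If $G$ is continuous with compact support, this follows from dominated convergence. Such functions are dense and $\|G_{D,\mathbf a}\|=|\det D|^{1/2}\|G\|$, so in general the map is a locally uniform limit of continuous maps.

**Definition 2.1** *A sequence $\{g_n\}$ of hidden units is called randomly generated if its parameters are drawn independently from one distribution that gives positive probability to every non-empty open set of parameters.*

**Remark 2.2** This is the sense in which "continuous sampling distribution" is used in [6]: the proof of Lemma 2.10 there takes independent draws and assigns positive probability to every ball. We do not require a probability density. Some condition on the support is necessary. For example, if $G$ is the indicator of the unit ball and only $\|\mathbf a\|_{R^d}\le1$, $b\le1$ are sampled, then every RBF network vanishes outside the ball of radius 2.

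The next lemma uses the classical Fourier argument behind Wiener's theorem on translates in $L^2$ [12]. The density of the span of all RBF units is due to Chen and Chen [3].

**Lemma 2.3** *Let $G\in L^2(R^d)$ be non-zero, and let $\{g_n\}$ be a randomly generated sequence of RBF or TDI units. With probability one, the span of $\{g_n\}$ is dense in $L^2(R^d)$.*

**Proof** Almost surely the parameters visit every member of a countable base of non-empty open sets, and so are dense. Fix such an outcome, and let $h$ be orthogonal to every $g_n$. By continuity, $h$ is orthogonal to every $G_{D,\mathbf a}$. Plancherel's theorem gives

$$0=\langle h,G_{D,\mathbf a}\rangle=|\det D|\int_{R^d}\hat h(\xi)\,\overline{\hat G(D\xi)}\,e^{2\pi i\mathbf a\cdot\xi}\,\mathrm d\xi . \tag{5}$$

Thus, for each $D$, the integrable function $\hat h(\xi)\overline{\hat G(D\xi)}$ has zero Fourier transform, and so vanishes almost everywhere. Integrate its modulus with respect to Lebesgue measure $\mathrm dD$ on the free entries of $D$. By Tonelli's theorem,

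$$\int_{R^d}|\hat h(\xi)|\,J(\xi)\,\mathrm d\xi=0,\qquad J(\xi)=\int_{\mathcal D}|\hat G(D\xi)|\,\mathrm dD\in[0,\infty]. \tag{6}$$

Suppose that no coordinate of $\xi$ is zero. For TDI units, $J(\xi)=|\xi_1\cdots\xi_d|^{-1}\int_{R^d}|\hat G|$. For RBF units, $\hat G$ is radial, say $\hat G(\xi)=\gamma(\|\xi\|_{R^d})$, and $J(\xi)=\|\xi\|_{R^d}^{-1}\int_0^\infty|\gamma|$. In both cases $J(\xi)>0$, since $\hat G\ne0$. Hence $\hat h=0$ almost everywhere, and $h=0$. □

## 3. Main result and proof

For a target $f$, put $f_0=0$ and denote the residual by $e_n=f-f_n$.

**Theorem 3.1** *Assume that $g(\|x\|_{R^d})$ in the RBF case, or $g(x)$ in the TDI case, is a non-zero element of $L^2(R^d)$. Let $\{g_n\}$ be randomly generated. Then, with probability one, for every $f\in L^2(R^d)$ the networks (1) with weights $\beta_n=\langle e_{n-1},g_n\rangle/\|g_n\|^2$ satisfy $\lim_{n\to\infty}\|f-f_n\|=0$.*

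**Proof** Put $u_n=g_n/\|g_n\|$ and $Q_nh=h-\langle h,u_n\rangle u_n$, so that $e_n=Q_n\cdots Q_1f$. Each $Q_n$ is an orthogonal projection, so $\|Q_n\cdots Q_kh\|$ is non-increasing in $n$. By polarization, the limit

$$B_k(h,h')=\lim_{n\to\infty}\langle Q_n\cdots Q_kh,\ Q_n\cdots Q_kh'\rangle \tag{7}$$

exists for every outcome and all $h,h'\in L^2(R^d)$. It is a non-negative symmetric bilinear form with $|B_k(h,h')|\le\|h\|\|h'\|$. As a pointwise limit, it is jointly measurable in $h$, $h'$ and the outcome. Since $\lim\|e_n\|^2=B_1(f,f)$, we must show that $B_1=0$ almost surely.

First, expand $B_k(h,h)=B_{k+1}(Q_kh,Q_kh)$ to obtain

$$B_{k+1}(h,h)-B_k(h,h)=2\langle h,u_k\rangle B_{k+1}(h,u_k)-\langle h,u_k\rangle^2B_{k+1}(u_k,u_k). \tag{8}$$

For non-random $h$ the left side has mean zero, because $(u_k,u_{k+1},\dots)$ and $(u_{k+1},u_{k+2},\dots)$ have the same distribution.

Next, fix an orthonormal basis $\{\varphi_j\}$ of $L^2(R^d)$, and write $P_mu=\sum_{j\le m}\langle\varphi_j,u\rangle\varphi_j$. Adding (8) for $h=\varphi_1,\dots,\varphi_m$ and taking expectations gives

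$$0=\mathbb E\big[\,2B_{k+1}(P_mu_k,u_k)-\|P_mu_k\|^2B_{k+1}(u_k,u_k)\,\big]. \tag{9}$$

The bracket is at most 3 in absolute value. As $m\to\infty$ we have $P_mu_k\to u_k$, so the bracket tends to $B_{k+1}(u_k,u_k)\ge0$. By bounded convergence this limit has mean zero. Hence, with probability one,

$$B_{k+1}(u_k,u_k)=0\quad\text{for all }k. \tag{10}$$

Finally, fix an outcome for which (10) and the conclusion of Lemma 2.3 hold. The Cauchy–Schwarz inequality for $B_{k+1}$ gives $B_{k+1}(h,u_k)=0$ for all $h$. The right side of (8) therefore vanishes, and $B_1=B_2=\cdots$. It follows that

$$B_1(h,u_k)=B_{k+1}(h,u_k)=0\quad\text{for all }h\text{ and }k. \tag{11}$$

The form $B_1$ is bounded and the $u_k$ span a dense subspace, so $B_1=0$. □

**Remark 3.2** In finite dimensions, summing (8) over an orthonormal basis gives $\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=B_{k+1}(u_k,u_k)\ge0$. Then (10) is an instance of the familiar principle of ergodic theory that a monotone stationary sequence is constant. In $L^2(R^d)$ the traces are not known in advance to be finite. This is why the expectation in (9) is taken before $m\to\infty$.

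**Remark 3.3** Independence and the support condition enter only through Lemma 2.3. Equation (11) holds almost surely for any random unit vectors $\{u_n\}$ in a real separable Hilbert space whose joint distribution is invariant under the shift.

In that setting, let $V$ be the closed span of $\{u_n\}$, and write $f=v+w$ with $v\in V$ and $w\perp V$. Every $Q_n$ fixes $w$, and (11) gives $B_1(v,v)=0$. Hence $e_n\to w$. So, with probability one, *for every $f$ the sequence $f_n$ converges to the orthogonal projection of $f$ onto $V$*. This identifies the limit for an arbitrary sampling distribution, and also for dependent sampling such as a stationary Markov chain of parameters.

**Remark 3.4** The shortest other route to Theorem 3.1 that we know also needs a density lemma, and then uses the martingale decomposition of stochastic approximation (compare [13]). One introduces the covariance operator $Lh=\mathbb E[\langle h,u_1\rangle u_1]$ and writes

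$$e_n=(I-L)^nf+\sum_{k=1}^n(I-L)^{n-k}\eta_k,\qquad \eta_k=Le_{k-1}-\langle e_{k-1},u_k\rangle u_k. \tag{12}$$

One must then show that $(I-L)^n\to0$ strongly, that the terms of (12) are orthogonal in mean square, and that $\sum_k\mathbb E\|\eta_k\|^2<\infty$. It remains to pass to the limit in the sum, and to go from mean square to almost sure convergence.

In our proof, (8) and (9) take the place of these steps. Only bounded real random variables are averaged, and no conditional expectation is taken. The orthogonality in (12) relies on independence, so that route does not yield Remark 3.3.

## 4. Conclusion

Incremental networks with random RBF or TDI units converge almost surely to all targets in $L^2(R^d)$ simultaneously, whenever the generating unit is non-zero and square integrable. The proof has two parts. Plancherel's theorem shows that the sampled units span a dense subspace. Identity (8), summed over a basis and averaged, shows that the limiting error vanishes on that subspace. The second part uses no property of the sampling other than shift invariance.
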